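\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hx}{\widehat{\xi}^{(n)}}
\newcommand{\hI}{\widehat{I}^{(n)}_1}
\newcommand{\tI}{\widetilde{I}_n}

\title{Variable selection in multiple regression with random design:\\ optimal error exponents for every distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\large\bf Abstract}\\[2mm]
We construct a rank-based method for selecting variables in multiple regression with random predictors. It is strongly consistent with no assumption on the laws of the predictors and of the errors, and its probability of false selection has an explicit bound at every sample size. Its probability of missing a relevant variable decays exponentially. We find the exponent and prove that, at every distribution, no consistent method has a larger one. Varying a single threshold gives the whole optimal trade-off between the two kinds of error. The trade-off is also attained for sparse models with $e^{o(n)}$ candidate predictors, under a compactness condition on the design.

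\bigskip
\noindent{\large\bf Keywords}\\[2mm]
Variable selection; Random design; Mutual information; Strong consistency; Error exponents

\section{Introduction}

Deciding which predictors matter in the model $Y=BX+\varepsilon$, where $X$ is random and independent of $\varepsilon$, is a basic task of multivariate analysis. Mbina Mbina, Nkiet and Nguessan \cite{MNN}, extending \cite{Nk01}, used a covariance criterion to reduce it to the estimation of a permutation and a dimensionality. Their main result (Theorem 2 of \cite{MNN}; see Remark \ref{rem:source} below) asserts consistency in probability under fourth moments, without a rate. The approach was later carried over to spatial and functional data \cite{EBN,MN23}. Other works let the dimensions grow. Strong consistency of knock-one-out rules is proved in \cite{BCFH} under fourth moments, and the group Lasso is analysed in \cite{OWJ}. The minimax sample size is known up to constants for Gaussian data \cite{GA}, and for independent sub-Gaussian predictors with errors having more than two moments \cite{NT}. Exact tests of a coefficient under exchangeable errors are given in \cite{LB}. These results do not identify the best rate of decay of the error probabilities at a given distribution. Such rates are known for order estimation in Markov chains, hidden Markov models and nested parametric families \cite{FLN,GB,Ch}. To our knowledge, they have not been obtained for regression with unknown and unrestricted laws.

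In this paper we obtain them, and we attain them by one method for all distributions at once. The moment assumptions of \cite{MNN} are removed, consistency becomes almost sure, and the rate is shown to be the best possible. The number of responses and the number of relevant variables stay fixed, so our results do not contain those in which these numbers grow.

Several ideas are borrowed. Fitting or checking a regression through the entropy of the residuals, or their mutual information with the predictors, appears in \cite{WTP,BS}. Optimality of divergence tests for finite alphabets is due to Hoeffding \cite{Ho}; see \cite{LP} for the hypothesis of independence. Continuous data are treated by quantization or smoothing in \cite{Tu,ZG}, and partition tests of independence are studied in \cite{GG}. Our lower bounds use the classical change of measure \cite{Ba}. The new difficulty is that irrelevance of a variable is a union of independence hypotheses over a noncompact set of matrices. The main step (Lemma \ref{lem:quant}) shows that quantization commutes with minimization over this set for every law, including laws with atoms or without moments.

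Section 2 introduces the model, the criterion and its estimator. Section 3 gives the selection method and the main theorems. Section 4 contains exact calculations in some examples, and the proofs are collected in Section 5.

\section{Model and criterion for selection}

This section defines the set of relevant variables, characterizes it by an information criterion, and states the properties of an estimator of that criterion.

\subsection{Model and statement of the problem}

Let $(X^{(k)},Y^{(k)})_{1\le k\le n}$ be an i.i.d.\ sample from the law $P$ of a pair $(X,Y)$ in $\R^p\times\R^q$, with $p,q\ge1$, such that
\begin{equation}\label{eq:model}
Y=BX+\varepsilon,\qquad \varepsilon\text{ independent of }X .
\end{equation}
The $q\times p$ matrix $B$ and the laws of $X$ and $\varepsilon$ are unknown and arbitrary.

Put $I=\{1,\dots,p\}$ and $K_j=I\setminus\{j\}$. For $K\subset I$, let $\mathcal C_K$ be the space of $q\times p$ matrices whose columns outside $K$ vanish. Let $\M_K$ be the set of laws under which $Y-CX$ is independent of $X$ for some $C\in\mathcal C_K$. The set to be estimated is
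\[
I_1=\{j\in I:\ P\notin\M_{K_j}\}.
\]

Call $X$ \emph{nondegenerate} if its law is not carried by an affine hyperplane. If $Y-CX=(B-C)X+\varepsilon$ is independent of $X$, then $(B-C)X$ is almost surely constant, because no probability measure is invariant under a nonzero translation. So for nondegenerate $X$ the matrix $B$ is unique, and $I_1$ indexes its nonzero columns $\mathbf b_{\bullet j}$, as in \cite{MNN}. We call a law in $\M_I$ \emph{regular} if it has bounded support and $X$ is nondegenerate. Regular laws meet the moment and invertibility assumptions of \cite{MNN}.

\subsection{Characterization of $I_1$}

Write $D(R\|P)$ for the Kullback--Leibler divergence and $\MI_R(\cdot\,;\cdot)$ for mutual information under $R$. For any law $R$ on $\R^p\times\R^q$, our criterion is
\begin{equation}\label{eq:xi}
\xi_K(R)=\inf_{C\in\mathcal C_K}\MI_R(X;Y-CX)\in[0,\infty].
\end{equation}
An \emph{$m$-quantizer} is a map from a Euclidean space to $\{0,1\}^m$ whose components have the form $z\mapsto\mathbf 1\{z_i\le a\}$. Set
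\[
\xi_{K,m}(R)=\inf_{C\in\mathcal C_K}\ \sup_{\varphi,\chi}\ \MI_R\big(\varphi(X);\chi(Y-CX)\big),
\]
where $\varphi$ and $\chi$ range over the $m$-quantizers of $\R^p$ and $\R^q$.

\begin{lemma}\label{lem:quant}
For every $R$ and $K$, the infimum in \eqref{eq:xi} is attained and $\xi_{K,m}(R)\uparrow\xi_K(R)$ as $m\to\infty$. In particular, $\xi_K(R)=0$ if and only if $R\in\M_K$.
\end{lemma}

Write $\xi_j=\xi_{K_j}(P)$. Let $\sigma$ be the permutation that sorts the $\xi_j$ in nonincreasing order, with ties broken by index, and let $s$ be the number of positive $\xi_j$. By the lemma, $I_1=\{\sigma(1),\dots,\sigma(s)\}$. This is the reduction of \cite{MNN}, with the variables now ranked by information instead of covariance.

\begin{remark}
The criterion is not lower semicontinuous for weak convergence. If $X_2$ is standard normal, $X_1=X_2/m$ and $Y=X_2$, then the law of $(X,Y)$ lies in $\M_{\{1\}}$, but its limit as $m\to\infty$ does not. The proofs therefore use a stronger topology.
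\end{remark}

\subsection{Estimation of the criterion}

Given an integer $M\ge1$ and real numbers $z_1,\dots,z_n$ with empirical distribution function $F$, give $z_k$ the label $\lceil MF(z_k)\rceil\in\{1,\dots,M\}$. Apply this to each coordinate of the $X^{(k)}$ and of the residuals $Y^{(k)}-CX^{(k)}$. The two label vectors define an $M^p\times M^q$ contingency table with relative frequencies $f_{ab}$. Put
\[
\widehat\MI_M(C)=\sum_{a,b}f_{ab}\log\frac{f_{ab}}{f_{a\bullet}f_{\bullet b}},
\qquad
\hx_K=\min_{C\in\mathcal C_K}\ \max_{1\le M\le n}\Big\{\widehat\MI_M(C)-\frac{4M^{p+q}\log(n+1)}{n}\Big\}.
\]
The matrix $C$ enters only through the ranks of the residuals. These are constant on the faces of an arrangement of at most $qn^2$ hyperplanes. Hence, for fixed $p$ and $q$, the estimator can be computed in a number of operations polynomial in $n$, though of high degree.

The lower deviations of $\hx_K$ are governed by
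\[
E_K(P,r)=\inf\{D(R\|P):\ \xi_K(R)\le r\},\qquad r\ge0 .
\]

\begin{proposition}\label{prop}
Let $K\subset I$.

(i) For every $Q\in\M_K$ and every $n$, we have $\E_Q\exp(n\hx_K)\le\dfrac1{n(n+2)}$.

(ii) Let $\mathcal P$ be a nonempty set of laws, compact in total variation, and let $t_n\to r\in[0,\infty)$. Then
\[
\liminf_{n\to\infty}-\frac1n\log\sup_{P\in\mathcal P}P\big(\hx_K\le t_n\big)\ \ge\ \min_{P\in\mathcal P}E_K(P,r).
\]
The minimum is attained. It is positive if and only if $\xi_K(P)>r$ for all $P\in\mathcal P$.

(iii) Under every law $P$, we have $\hx_K\to\xi_K(P)$ almost surely.
\end{proposition}

\section{Selection of variables}

We now estimate $\sigma$ and $s$, bound the two kinds of selection error, and show that the resulting exponents cannot be improved.

\subsection{Estimation of $\sigma$ and $s$}

Fix thresholds $t_n\ge0$ with $t_n\to r<\infty$. The choice $t_n=0$ is allowed and leaves nothing to tune. Put
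\[
\widehat\phi^{(n)}_j=\hx_{K_j}\,\mathbf 1\{\hx_{K_j}>t_n\}.
\]
Let $\widehat\sigma^{(n)}$ sort these numbers in nonincreasing order, with ties broken by index, and let $\widehat s^{(n)}$ count the positive ones. The selected set is
\[
\hI=\{\widehat\sigma^{(n)}(i):\ i\le\widehat s^{(n)}\}=\{j:\ \hx_{K_j}>t_n\}.
\]

\subsection{Consistency and optimality}

Write $E_j(r)=E_{K_j}(P,r)$.

\begin{theorem}\label{thm:main}
For every law $P$ satisfying \eqref{eq:model}:

(i) For all $n$, $\quad P(\hI\not\subset I_1)\le\dfrac{p\,e^{-nt_n}}{n(n+2)}$.

(ii) For every $j\in I_1$,
\[
\liminf_{n\to\infty}-\frac1n\log P(j\notin\hI)\ge E_j(r),
\]
and $E_j(r)>0$ if and only if $r<\xi_j$.

(iii) Suppose that $r<\xi_j$ for all $j\in I_1$, which always holds when $r=0$. Then, almost surely, $\widehat s^{(n)}=s$ and $\hI=I_1$ for all large $n$. Moreover, $\widehat\sigma^{(n)}$ eventually equals $\sigma$, up to the order of relevant variables with equal $\xi_j$.
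\end{theorem}

A \emph{selection method} is any sequence $\tI$ of measurable functions of the sample whose values are subsets of $I$. In the next theorem it may be designed with the particular law $P$ in mind.

\begin{theorem}\label{thm:opt}
Let $P$ satisfy \eqref{eq:model}, let $j\in I_1$, let $\tI$ be a selection method, and put
\[
\tilde e=\limsup_{n\to\infty}-\frac1n\log P(j\notin\tI).
\]

(i) If $Q(j\in\tI)\to0$ for every $Q\in\M_{K_j}$ with bounded support, then $\tilde e\le E_j(0)$. It suffices to assume this for regular $Q$ in either of two cases: under $P$, the law of $X$ gives mass zero to every affine hyperplane; or, under $P$, $X$ is nondegenerate and $\varepsilon$ has a continuous positive density.

(ii) If $\limsup_n n^{-1}\log Q(j\in\tI)\le-r'$ for every regular $Q\in\M_{K_j}$, then $\tilde e\le E_j(u)$ for all $0\le u<r'$.

(iii) If $r'>\xi_j$ and $Q(j\in\tI)\le e^{-nr'}$ for all $n$ and all regular $Q\in\M_{K_j}$, then $P(j\in\tI)\to0$.
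\end{theorem}

Theorem \ref{thm:opt} applies to $\hI$ itself. Hence
\[
P(j\notin\hI)^{1/n}\longrightarrow e^{-E_j(r)}
\]
for $r=0$, and for every $r>0$ outside the countable set of jumps of the monotone function $E_j$. With $t_n\to0$, one method thus has the largest exponent available to a consistent method, for every law and every relevant variable. Its probability of false selection can be made smaller than any prescribed sequence $e^{-o(n)}$. With $r>0$, the curve $r\mapsto E_j(r)$ is the boundary of the attainable pairs of exponents, and knowing that the data are bounded does not move it.

The criterion itself determines the number of observations needed at high confidence.

\begin{corollary}\label{cor}
Take $t_n=n^{-1}\log(p/\delta)$ with $0<\delta<1$. With probability at least $1-\delta$, no irrelevant variable is selected at any $n$. If $I_1\neq\emptyset$ and $N_\delta$ is the last $n$ at which a relevant variable is missed, then almost surely
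\[
\lim_{\delta\to0}\frac{N_\delta}{\log(1/\delta)}=\frac1{\min_{j\in I_1}\xi_j}.
\]
\end{corollary}

By Theorem \ref{thm:opt}(iii), this constant cannot be lowered.

\subsection{Many candidate predictors}

Let now $X=(X_1,X_2,\dots)$ be an infinite sequence. Suppose that \eqref{eq:model} holds and that the set $I_1$ of nonzero columns of $B$ has at most $d$ elements, where $d$ is fixed and known. Only the first $p_n$ predictors are observed. They include the relevant ones, and
\[
d<p_n\to\infty,\qquad\log p_n=o(n).
\]
We assume:

\medskip
\noindent(H) The laws of the subvectors of $X$ of length $2d$ lie in a set of nondegenerate laws that is compact in total variation.
\medskip

This holds for centered Gaussian sequences whose principal $2d\times2d$ covariance submatrices have eigenvalues bounded away from $0$ and $\infty$. It also holds for every i.i.d.\ sequence of nonconstant variables. The error law remains arbitrary.

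For $d$-element sets $K,J\subset\{1,\dots,p_n\}$, which may overlap, let $\hx_{K|J}$ be the statistic $\hx_{\{1,\dots,d\}}$ computed from the $2d$ predictors $(X_K,X_J)$ and the response $Y$. Select
\[
\widehat I^{*}_n=\Big\{j\le p_n:\ \min_{K\not\ni j}\ \max_J\ \hx_{K|J}>t_n+\frac{(d+1)\log p_n}{n}\Big\}.
\]
Fix a $d$-element set $J_0\supset I_1$. For $j\in I_1$, let $\mathcal P_j$ be the closure in total variation of the laws of $(X_K,X_{J_0},Y)$, where $K$ runs over all $d$-element sets not containing $j$. Put
\[
E^*_j(r)=\inf_{P'\in\mathcal P_j}E_{\{1,\dots,d\}}(P',r).
\]

\begin{theorem}\label{thm:high}
Assume (H).

(i) For all $n$, $\quad P(\widehat I^*_n\not\subset I_1)\le e^{-nt_n}/(n(n+2))$.

(ii) For $j\in I_1$, we have $\liminf_n-n^{-1}\log P(j\notin\widehat I^*_n)\ge E^*_j(r)$ and $E_j^*(0)>0$. If $r=0$, then almost surely $\widehat I^*_n=I_1$ for all large $n$.

(iii) Let $j\in I_1$ and $r'>r$. Suppose that a method satisfies $\limsup_n n^{-1}\log Q(j\in\tI)\le-r'$ for every law $Q$ of the form \eqref{eq:model} with at most $d$ nonzero columns and with $j$th column zero. Then $\limsup_n-n^{-1}\log P(j\notin\tI)\le E^*_j(r)$.
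\end{theorem}

\section{Examples}

We evaluate the preceding quantities in three cases, with $p$ fixed.

\medskip
\noindent\textit{Gaussian data.} Let $X\sim N(0,V_1)$ and $\varepsilon\sim N(0,\Sigma)$, with both matrices invertible. Then
\begin{equation}\label{eq:gauss}
E_j(0)=\xi_j=\frac12\log\Big(1+\frac{\mathbf b_{\bullet j}^T\Sigma^{-1}\mathbf b_{\bullet j}}{(V_1^{-1})_{jj}}\Big).
\end{equation}
To see this, put $G=B-C$. The precision matrix $\Lambda$ of $(X,Y-CX)$ has diagonal blocks $\Lambda_1=V_1^{-1}+G^T\Sigma^{-1}G$ and $\Lambda_2=\Sigma^{-1}$, and $\det\Lambda=(\det V_1\det\Sigma)^{-1}$. Gaussian laws maximize entropy for a given covariance. Hence, among laws $R$ making $X$ and $Y-CX$ independent, $D(R\|P)$ is smallest when the marginals are $N(0,\Lambda_1^{-1})$ and $N(0,\Lambda_2^{-1})$. Its value is then
\[
\frac12\log\frac{\det\Lambda_1\det\Lambda_2}{\det\Lambda}
=\frac12\log\frac{\det(\Sigma+GV_1G^T)}{\det\Sigma}=\MI_P(X;Y-CX).
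\]
For $C\in\mathcal C_{K_j}$ we have $GV_1G^T\succeq\mathbf b_{\bullet j}\mathbf b_{\bullet j}^T/(V_1^{-1})_{jj}$. Equality holds at $G=\mathbf b_{\bullet j}e_j^TV_1^{-1}/(V_1^{-1})_{jj}$, where $e_j$ is the $j$th basis vector. This proves \eqref{eq:gauss}.

The minimizing law is Gaussian. By inequality \eqref{eq:change} below, the bound $\tilde e\le E_j(0)$ therefore holds even for methods that are consistent only in the Gaussian model with unknown covariances. Not knowing that the data are Gaussian costs nothing in the exponent.

\medskip
\noindent\textit{Stable data.} Let $q=1$ and let $X_1,\dots,X_p,\varepsilon$ be i.i.d.\ symmetric $\alpha$-stable, with $0<\alpha\le2$. The residual $Y-CX$ has the law of $(1+\sum_i|b_i-c_i|^\alpha)^{1/\alpha}\varepsilon$. Subtracting differential entropies gives
\[
\xi_j=\alpha^{-1}\log(1+|b_j|^\alpha).
\]
For Cauchy data, variable $j$ is thus certified after about $\log(1/\delta)/\log(1+|b_j|)$ observations as $\delta\to0$.

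\medskip
\noindent\textit{Student errors.} Let $X$ be Gaussian and nondegenerate, and let $\varepsilon$ be multivariate Student with more than four degrees of freedom. The least squares estimator of $\mathbf b_{\bullet j}$ is $\mathbf b_{\bullet j}+\sum_kw_k\varepsilon^{(k)}$, with weights depending only on the design. With probability tending to one, $n^{-2}\le|w_1|\le1$ and $\|\sum_{k\ge2}w_k\varepsilon^{(k)}\|\le1$. Fix $c>0$. On that event, the estimator has norm at most $n^{-c}$ as soon as $\varepsilon^{(1)}$ falls in a certain ball of radius $n^{-c}$ at distance $O(n^2)$ from the origin. This has probability at least a negative power of $n$. So every rule that discards variables with least squares coefficients this small has exponent zero, whereas $E_j(0)>0$.

\section{Proofs}

We use the following standard facts \cite{Gr}. Divergence and mutual information are the suprema of their values on finite partitions. Mutual information does not increase when a function is applied to either argument. It equals the smallest divergence of the joint law from a product law. Finally, it is uniformly continuous on probability tables of a fixed size.

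The empirical law of the sample is denoted by $\widehat P_n$. The sample statistics defined through infima or suprema are semialgebraic with finitely many values, hence measurable.

\subsection{Proof of Lemma \ref{lem:quant}}

The sequence $\xi_{K,m}(R)$ is nondecreasing, and its limit $L$ is at most $\xi_K(R)$. We may assume $L<\infty$. It suffices to find $C\in\mathcal C_K$ with $\MI_R(X;Y-CX)\le L$. Choose $C_m\in\mathcal C_K$ such that $U_m=Y-C_mX$ satisfies
\begin{equation}\label{eq:near}
\MI_R(\varphi(X);\chi(U_m))\le L+1/m\quad\text{for all $m$-quantizers }\varphi,\chi .
\end{equation}
The sequence $C_m$ may be unbounded.

\medskip
\noindent\textit{Step 1: extraction.} We treat the rows one after another, passing to subsequences. Fix a row $i$ and let $c_m$ be the $i$th row of $C_m$. Choose a subsequence for which the subspace
\[
W=\{x\in\R^p:\ \sup_m|\langle c_m,x\rangle|<\infty\}
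\]
has maximal dimension. Then $|\langle c_m,x\rangle|\to\infty$ for every $x\notin W$, since otherwise a further subsequence would enlarge $W$.

Write $c_m=g_m+h_m$ with $g_m\in W$ and $h_m\in W^\perp$. The $g_m$ are bounded, so we may assume $g_m\to c$. For $k\notin K$ we have $e_k\in W$ and $\langle g_m,e_k\rangle=\langle c_m,e_k\rangle=0$. Thus $c$ vanishes outside $K$. We take it as the $i$th row of $C$.

We may also assume that $\langle h_m,z\rangle$ tends to $+\infty$ or to $-\infty$ for each nonzero $z\in W^\perp$. Indeed, its modulus tends to infinity. Extracting a limit $h$ of $h_m/\|h_m\|$ fixes its sign when $\langle h,z\rangle\ne0$. We then repeat the extraction with the projections of $h_m$ on $W^\perp\cap h^\perp$, and so on, at most $p$ times. Consequently
\[
z\prec z'\iff\langle h_m,z-z'\rangle\to+\infty
\]
defines a Borel strict total order on $W^\perp$. Let $Z$ be the projection of $X$ on $W^\perp$ and let $V=Y_i-\langle c,X\rangle$. The $i$th coordinate of $U_m$ satisfies, pointwise,
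\begin{equation}\label{eq:decomp}
U_{m,i}=V-\langle h_m,Z\rangle+o(1).
\end{equation}
From now on $m$ runs along a subsequence that is suitable for all rows.

\medskip
\noindent\textit{Step 2: events recoverable from the residuals.} Let $\mathcal G$ be the class of events $A$ with the following property. For every $\eta>0$ there is $N$ such that, for all large $m$, some event $A_m$ determined by an $N$-quantizer of $U_m$ satisfies $R(A\triangle A_m)\le\eta$. The quantizer may depend on $m$. This class is an algebra and is closed under limits in $R$-measure, so it is a $\sigma$-algebra.

Let $\pi\subset\sigma(X)$ and $\pi'\subset\mathcal G$ be finite partitions. The first can be approximated in measure by a partition with the same number of cells that is determined by a quantizer of $X$. The second can be approximated in the same way, for all large $m$, through a quantizer of $U_m$ of bounded size. By \eqref{eq:near} and continuity on tables of fixed size,
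\begin{equation}\label{eq:G}
\MI_R(\pi;\pi')\le L .
\end{equation}

\noindent\textit{Step 3: for each row, $Z$ is purely atomic.} If $z$ is not an atom of $Z$, then \eqref{eq:decomp} gives
\[
\mathbf 1\{U_{m,i}\le-\langle h_m,z\rangle\}\to\mathbf 1\{Z\prec z\}\quad\text{almost surely}.
\]
So $\{Z\prec z\}$ belongs to both $\mathcal G$ and $\sigma(X)$.

Suppose that the law of $Z$ has a nonatomic part $\kappa\nu$, where $\kappa>0$ and $\nu$ is a probability. Draw $z_1,\dots,z_N$ independently from $\nu$. Almost surely none is an atom of $Z$, and they cut $W^\perp$ into $N+1$ intervals for $\prec$. By exchangeability, two further independent draws fall in the same interval with probability $2/(N+2)$. Hence, for some choice of the $z_l$, the squared $\nu$-masses of the intervals sum to at most $2/(N+2)$.

This partition has entropy at least $\log(1+N/2)$ under $\nu$. By concavity, its entropy under the law of $Z$ is at least $\kappa\log(1+N/2)$. Taking it for both $\pi$ and $\pi'$ in \eqref{eq:G} gives $\kappa\log(1+N/2)\le L$ for every $N$, a contradiction.

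\medskip
\noindent\textit{Step 4: conclusion.} Let $z_1,z_2,\dots$ be the atoms of $Z$. Let $a$ satisfy $R(V=a)=0$, and let $T>|a|$. The event
\[
A_m=\bigcup_{l\le N}\{-T<U_{m,i}+\langle h_m,z_l\rangle\le a\}
\]
is determined by a $2N$-quantizer of $U_m$. By \eqref{eq:decomp}, its indicator tends to $\mathbf 1\{V\le a\}$ on the event
\[
\{Z\in\{z_1,\dots,z_N\},\ |V|<T,\ V\neq a\}.
\]
By Step 3, this event has probability arbitrarily close to one for large $N$ and $T$. So $\{V\le a\}\in\mathcal G$ for a dense set of $a$. This holds for every row, hence $Y-CX$ is $\mathcal G$-measurable. Now \eqref{eq:G} yields $\MI_R(X;Y-CX)\le L$. \qed

\subsection{Proof of Proposition \ref{prop}}

We need two lemmas. Let $\mathcal A_m$ be the class of intersections of $2m$ open or closed half-spaces of $\R^{p+q}$, and put
\[
\rho_m(R,R')=\sup_{A\in\mathcal A_m}|R(A)-R'(A)|.
\]
Every cell of every table in the definition of $\xi_{K,m}$ belongs to $\mathcal A_m$. Therefore $\xi_{K,m}$ is uniformly continuous for $\rho_m$.

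The class $\mathcal A_m$ has finite Vapnik--Chervonenkis dimension, which has two classical consequences.
\begin{itemize}
\item[(V1)] For each $\gamma>0$ there is $N$ such that every finitely supported law is within $\rho_m$-distance $\gamma$ of the empirical law of $N$ points of its support, repetitions allowed \cite{VC}.
\item[(V2)] For each law $\bar P$, the class $\mathcal A_m$ is totally bounded for the pseudometric $\bar P(A\triangle A')$ \cite{Du}.
\end{itemize}

The first lemma is a Sanov bound that is uniform in the law. Its last step is Csisz\'ar's argument for convex sets \cite{Cs}.

\begin{lemma}\label{lem:sanov}
For all $m$ and $\eta>0$ there are $N$ and $n_0$ such that, for all $n\ge n_0$, all laws $P$ and all $x\ge0$,
\[
P\big(\xi_{K,m}(\widehat P_n)\le x\big)\le n^N\exp\Big(-(n-N)\inf\{D(R\|P):\ \xi_{K,m}(R)\le x+\eta\}\Big).
\]
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,1)$ such that $\xi_{K,m}$ varies by at most $\eta/2$ over $\rho_m$-distance $2\gamma$. Take $N$ from (V1) and $n\ge N/\gamma$. For $\mathbf i\in\{1,\dots,n\}^N$, let $S_{\mathbf i}$ be the empirical law of the observations indexed by $\mathbf i$. Let $T_{\mathbf i}$ be that of a fixed set of $n-N$ other observations. Then $\rho_m(T_{\mathbf i},\widehat P_n)\le\gamma$. By (V1), the event in the lemma implies that for some $\mathbf i$
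\[
\xi_{K,m}(S_{\mathbf i})\le x+\eta/2\quad\text{and}\quad\rho_m(T_{\mathbf i},S_{\mathbf i})\le2\gamma .
\]

Fix $\mathbf i$ and condition on a value $S$ of $S_{\mathbf i}$ that satisfies the first inequality. The observations forming $T_{\mathbf i}$ remain i.i.d.\ with law $P$. Suppose that $A=\{\rho_m(T_{\mathbf i},S)\le2\gamma\}$ has positive probability. Given $A$, these observations have the common marginal law $R=\E(T_{\mathbf i}\mid A)$. By convexity $\rho_m(R,S)\le2\gamma$, so $\xi_{K,m}(R)\le x+\eta$. Superadditivity of the divergence from a product law gives
\[
-\log P^{\otimes(n-N)}(A)=D\big(P^{\otimes(n-N)}(\cdot\mid A)\,\big\|\,P^{\otimes(n-N)}\big)\ge(n-N)D(R\|P).
\]
A union bound over $\mathbf i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $\mathcal P$ be compact in total variation and let $c<\infty$. Suppose that, for all $m$, laws $P_m\in\mathcal P$ and $R_m$ satisfy
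\[
\xi_{K,m}(R_m)\le r+1/m,\qquad D(R_m\|P_m)\le c+1/m .
\]
Then there are $P\in\mathcal P$ and $R$ with $\xi_K(R)\le r$ and $D(R\|P)\le c$.
\end{lemma}

\begin{proof}
Put $\bar P=\sum_m2^{-m}P_m$. Along a subsequence, $P_m\to P\in\mathcal P$ in total variation. The densities of these $P_m$ converge in $L^1(\bar P)$, so they are uniformly integrable. The inequality
\[
R_m(A)\log\frac1{P_m(A)}\le D(R_m\|P_m)+\log2
\]
shows that the densities of the $R_m$ are uniformly integrable too. By the Dunford--Pettis theorem, along a further subsequence $R_m(A)\to R(A)$ for every Borel set $A$, where $R\ll\bar P$ is a law. As a supremum over finite partitions, the divergence is lower semicontinuous for this convergence, so $D(R\|P)\le c$.

Uniform integrability and (V2) give $\rho_l(R_m,R)\to0$ for every fixed $l$. Since $\xi_{K,l}\le\xi_{K,m}$ for $m\ge l$, we obtain $\xi_{K,l}(R)\le r$ for all $l$. Lemma \ref{lem:quant} gives $\xi_K(R)\le r$.
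\end{proof}

\noindent\textit{Proof of (i).} Let $C\in\mathcal C_K$ make $Y-CX$ independent of $X$ under $Q$, and fix $M$. The label vectors of the residuals form an exchangeable sequence, independent of the labels of the predictors. Condition on the predictor labels and on the frequencies $(f_{\bullet b})$, whose entropy we call $H$. The sequence of residual labels is then uniform over all sequences with these frequencies.

By the usual bounds on multinomial coefficients \cite[Chapter 11]{CT}, there are at least $(n+1)^{-M^q}e^{nH}$ such sequences. At most $e^{n(H-\iota)}$ of them produce a given table with mutual information $\iota$. There are at most $(n+1)^{M^{p+q}}$ tables. Hence
\[
\E_Q\exp\big(n\widehat\MI_M(C)\big)\le(n+1)^{2M^{p+q}}.
\]
Bounding the maximum over $M$ by a sum, we get
\[
\E_Q\exp(n\hx_K)\le\sum_{M\ge1}(n+1)^{-2M^{p+q}}\le\sum_{M\ge1}(n+1)^{-2M}=\frac1{n(n+2)} .
\]

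\noindent\textit{Proof of (ii).} For numbers $z_1,\dots,z_n$ with empirical distribution function $F$, and for any $a$,
\[
\{k:\ z_k\le a\}\subset\{k:\ \lceil MF(z_k)\rceil\le\lceil MF(a)\rceil\}.
\]
The first set has $nF(a)$ elements and the second has at most $n\lceil MF(a)\rceil/M$, even when there are ties. So a pair of $m$-quantizers of $X$ and $Y-CX$ agrees with a pair of functions of the respective label vectors, except on a fraction at most $2m/M$ of the sample. Given $m$ and $\eta>0$, we can therefore fix $M$ such that, for every sample of size $n\ge M$,
\[
\hx_K\ge\xi_{K,m}(\widehat P_n)-\eta-\frac{4M^{p+q}\log(n+1)}n .
\]

For large $n$, the event $\hx_K\le t_n$ thus implies $\xi_{K,m}(\widehat P_n)\le r+2\eta$. Let $c$ be the lower limit in (ii), and take $\eta=1/(3m)$. Lemma \ref{lem:sanov} gives, for every $m$,
\[
c\ge\inf\{D(R\|P):\ P\in\mathcal P,\ \xi_{K,m}(R)\le r+1/m\}.
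\]
If $c<\infty$, Lemma \ref{lem:compact} provides $P\in\mathcal P$ with $E_K(P,r)\le c$. This proves the inequality.

When $\inf_{P\in\mathcal P}E_K(P,r)$ is finite, Lemma \ref{lem:compact} applied to a minimizing sequence shows that it is attained by a pair $(P,R)$. It vanishes exactly when we can take $R=P$, that is, when $\xi_K(P)\le r$ for some $P\in\mathcal P$.

\medskip
\noindent\textit{Proof of (iii).} The term $M=1$ shows that $\liminf\hx_K\ge0$. For $0\le r<\xi_K(P)$, part (ii) and the Borel--Cantelli lemma show that $\hx_K>r$ eventually. So $\liminf\hx_K\ge\xi_K(P)$ almost surely.

Suppose that $\xi_K(P)<\infty$, and let $C$ attain it. Let $Q\in\M_K$ make $X$ and $Y-CX$ independent, with the marginals they have under $P$. Then $D(P\|Q)=\xi_K(P)$. Let $\ell_n$ be the sum of $\log(dP/dQ)$ over the sample. We have
\[
\E_P\exp(n\hx_K-\ell_n)\le\E_Q\exp(n\hx_K),
\]
which is summable by (i). Hence $n\hx_K\le\ell_n$ eventually. The strong law gives $\ell_n/n\to\xi_K(P)$. \qed

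\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

If $j\notin I_1$, then $P\in\M_{K_j}$. Proposition \ref{prop}(i), Markov's inequality and a union bound give part (i) of the theorem. Part (ii) is Proposition \ref{prop}(ii) with $\mathcal P=\{P\}$.

The bound in (i) is summable, so almost surely $\widehat\phi^{(n)}_j=0$ eventually for all $j\notin I_1$. For $j\in I_1$ with $\xi_j>r$, Proposition \ref{prop}(iii) gives $\widehat\phi_j^{(n)}\to\xi_j$. Since $\xi_j>0$ on $I_1$ by Lemma \ref{lem:quant}, part (iii) follows.

For the corollary, summing (i) over $n$ gives a probability of at most $3\delta/4$. Next, $N_\delta$ is the last $n$ such that $n\min_{j\in I_1}\hx_{K_j}\le\log(p/\delta)$. The minimum does not depend on $\delta$ and converges almost surely to $\min_{j\in I_1}\xi_j\in(0,\infty]$. This gives the stated limit. \qed

\subsection{Proof of Theorem \ref{thm:opt}}

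If $D(R\|Q)<c$, the law of large numbers for the log-likelihood ratio gives, for any events $A_n$ depending on the first $n$ observations,
\begin{equation}\label{eq:change}
R(A_n)\le e^{nc}Q(A_n)+o(1).
\end{equation}
Applying this with $P$ in place of $Q$ and $A_n=\{j\notin\tI\}$, we obtain
\begin{equation}\label{eq:reduce}
R(j\in\tI)\to0\quad\Longrightarrow\quad\tilde e\le D(R\|P).
\end{equation}

Let $u\ge0$, and let $R$ satisfy $\xi_{K_j}(R)\le u$ and $D(R\|P)<\infty$. If there is no such $R$, then $E_j(u)=\infty$ and the bounds in (i) and (ii) are trivial. Let $C$ attain $\xi_{K_j}(R)$ and put $U=Y-CX$. We describe laws in the coordinates $(X,U)$, in which all product laws belong to $\M_{K_j}$.

Let $Q$ be the product of the marginals of $R$. Let $R_T$ and $Q_T$ be $R$ and $Q$ conditioned on $\{\|X\|\le T,\ \|U\|\le T\}$. Then $Q_T$ is a product law with bounded support. By dominated convergence, as $T\to\infty$,
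\[
D(R_T\|P)\to D(R\|P),\qquad D(R_T\|Q_T)\to D(R\|Q)\le u .
\]

\noindent\textit{Part (i).} Here $u=0$, so $R_T=Q_T$ and \eqref{eq:reduce} applies to $R_T$. Let $T\to\infty$ and minimize over $R$. If the law $\mu$ of $X$ under $P$ gives mass zero to every affine hyperplane, then $R_T\ll P$ is already regular.

Suppose instead that $\mu$ is nondegenerate and that $\varepsilon$ has a continuous positive density. Let $\mu_T$ be $\mu$ conditioned on $\|X\|\le T$, which is nondegenerate for large $T$. Write $R_T=\mu'\otimes\nu'$. The density of $P$ with respect to the product of $\mu$ and Lebesgue measure is bounded away from $0$ and $\infty$ on the conditioning set. Since $D(R_T\|P)<\infty$, the law $\nu'$ has finite divergence from the uniform law on its ball. Hence $D(\mu_T\otimes\nu'\|P)<\infty$.

The law $((1-\eta)\mu'+\eta\mu_T)\otimes\nu'$ is regular. By convexity, its divergence from $P$ is at most $D(R_T\|P)+O(\eta)$. Apply \eqref{eq:reduce} to it, and let $\eta\to0$ and then $T\to\infty$.

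\medskip
\noindent\textit{Part (ii).} Let $u<r'$. Obtain $Q_{T,\eta}$ from $Q_T$ by mixing its first marginal, with weight $\eta$, with the uniform law on the unit ball. This is a regular law in $\M_{K_j}$. For large $T$ and small $\eta$,
\[
D(R_T\|Q_{T,\eta})\le D(R_T\|Q_T)-\log(1-\eta)<r' .
\]
The hypothesis and \eqref{eq:change} give $R_T(j\in\tI)\to0$. We conclude by \eqref{eq:reduce} as before.

\medskip
\noindent\textit{Part (iii).} The same truncation and mixing show that regular laws are dense in $\M_{K_j}$ for total variation. So the bound $Q(j\in\tI)\le e^{-nr'}$ extends to every $Q\in\M_{K_j}$. By Lemma \ref{lem:quant}, one such $Q$ has $D(P\|Q)=\xi_j<r'$. Now \eqref{eq:change} gives $P(j\in\tI)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:high}}

\noindent\textit{Part (i).} Let $j\le p_n$ be irrelevant. Choose a $d$-element set $K$ with $I_1\subset K\subset\{1,\dots,p_n\}\setminus\{j\}$. For every $J$, the law of $(X_K,X_J,Y)$ lies in $\M_{\{1,\dots,d\}}$. Apply Proposition \ref{prop}(i) and a union bound over the at most $p_n^{d+1}$ pairs $(j,J)$.

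\medskip
\noindent\textit{Part (ii).} The law of $(X_K,X_{J_0},Y)$ is the image, by a Markov kernel, of the law of a subvector of length $2d$ whose indices contain $K\cup J_0$. The kernel depends only on the positions of $K$ and $J_0$ in that subvector, so finitely many kernels occur. By (H), $\mathcal P_j$ is compact, and each of its elements is the image of a nondegenerate law by one of these kernels.

In each such model the variable $j$ has a nonzero coefficient and is absent from the first block. By the uniqueness shown in Section 2.1, $\mathcal P_j$ does not meet $\M_{\{1,\dots,d\}}$. Lemma \ref{lem:quant} and Proposition \ref{prop}(ii) give $E^*_j(0)>0$.

For large $n$ the variables in $J_0$ are observed, and
\[
P(j\notin\widehat I^*_n)\le p_n^d\sup_{P'\in\mathcal P_j}P'\Big(\hx_{\{1,\dots,d\}}\le t_n+\frac{(d+1)\log p_n}n\Big).
\]
Since $\log p_n=o(n)$, Proposition \ref{prop}(ii) gives the exponent. Strong consistency for $r=0$ follows from the Borel--Cantelli lemma.

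\medskip
\noindent\textit{Part (iii).} Assume $E^*_j(r)<\infty$ and let $(P',R)$ attain it. Let $C$ attain $\xi_{\{1,\dots,d\}}(R)$. Let $Q$ make the $2d$ predictors and the corresponding residual $U$ independent, with their marginals under $R$, so that $D(R\|Q)\le r$. Choose sets $K^i\not\ni j$ such that the laws $P_i$ of $(X_{K^i},X_{J_0},Y)$ tend to $P'$ in total variation.

Put $g_i=d(P_i\wedge P')/dP'$. Then $0\le g_i\le1$, and $g_i\to1$ in probability under $P'$, hence under $R$. Let $a_i=\int g_i\,dR$ and $dR_i=g_i\,dR/a_i$. Almost surely under $R_i$,
\[
\frac{dR_i}{dP_i}\le\frac1{a_i}\frac{dR}{dP'},\qquad\frac{dR_i}{dQ}\le\frac1{a_i}\frac{dR}{dQ}.
\]
Dominated convergence gives
\[
\limsup_iD(R_i\|P_i)\le E^*_j(r),\qquad\limsup_iD(R_i\|Q)\le r .
\]

Since $R_i\ll P_i$, it defines a law of $(X_{K^i\cup J_0},Y)$. Extend it to a law $\bar R_i$ of $(X,Y)$ by drawing the other predictors, independently of $Y$, from their conditional law under $P$ given $X_{K^i\cup J_0}$. As $I_1\subset J_0$, the same operation turns $P_i$ into $P$. Hence $D(\bar R_i\|P)=D(R_i\|P_i)$.

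Let $\bar Q_i$ make $X$ and $U$ independent, with their marginals under $\bar R_i$. It is of the form \eqref{eq:model} with coefficients supported in $K^i$, so the hypothesis applies to it. For large $i$,
\[
D(\bar R_i\|\bar Q_i)=\MI_{R_i}(X_{K^i\cup J_0};U)\le D(R_i\|Q)<r' .
\]
By \eqref{eq:change}, $\bar R_i(j\in\tI)\to0$. Then \eqref{eq:reduce} bounds the exponent by $D(R_i\|P_i)$. Letting $i\to\infty$ completes the proof. \qed

\end{document}
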